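\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ddr}{\mathrm{d}}
\newcommand{\edr}{\mathrm{e}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Det}{\mathrm{Det}}
\newcommand{\Rand}{\mathrm{Rand}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Moments of the search cost of self-organizing lists\\ under arbitrary requests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the search cost of a self-organizing list when the requests are not independent. Among stationary request sequences with given popularities, we find the exact maximum of the expectation of any nondecreasing convex or concave function of the move-to-front search cost. We then compare online rules with the best offline strategy, on lists of unbounded length in which the requested item can be exchanged freely with items ahead of it. For the $q$-th moment, the best deterministic competitive ratio is $q+1$ if $q\ge1$ and $(1+1/q)^q$ if $0<q\le1$. The best randomized ratio, against sequences fixed in advance, is $\ln q+\ln\ln q+O(1)$ as $q\to\infty$. For any nondecreasing access cost $f\ge 0$, put $R=\sup_m mf(m)/(f(1)+\cdots+f(m))$. The deterministic ratio lies between $R$ and $2R$, and equals $R$ if $f$ is convex. The randomized ratio is $\ln R+O(\ln\ln R)$ for large $R$.

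\medskip\noindent\textbf{Keywords:} move-to-front rule $\cdot$ problem of heaps $\cdot$ dependent requests $\cdot$ competitive ratio $\cdot$ hierarchical memory

\noindent\textbf{MSC:} 60G10 $\cdot$ 60E15 $\cdot$ 68W27
\end{abstract}

\section{Introduction}

The problem of heaps goes back to Tsetlin \cite{tsetlin} and McCabe \cite{mccabe}. The items of $I=\{1,\ldots,n\}$ are kept in a list and requested one at a time. Under the move-to-front rule each requested item is put back in first position, and its position just before the move is the search cost $S$. More generally one may charge $f(S)$ for the search. The choice $f(i)=i^q$ gives the $q$-th moment, a single step gives the misses of a cache, and a general nondecreasing $f$ describes a memory with several levels.

For independent requests the theory is well developed. Kingman \cite{kingman} computed the mean search cost for popularities obtained by normalizing a $\gamma$-stable subordinator, and his work was extended in \cite{bp,lp}. Leisen, Lijoi and Paroissin \cite{llp} found the limits of all the integer moments in the stable case, the $k$-th being finite exactly when $\gamma<1/(k+1)$. Other subordinators are treated in \cite{kll}. Particular forms of dependence have also been studied, for instance in \cite{jr,lls}.

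For arbitrary requests, the basic result is due to Sleator and Tarjan \cite{st}. If $f$ is linear, or just concave, move-to-front pays at most twice as much as a strategy that knows the future. The same paper settles the case of a single cache, where randomization was later shown to reduce the ratio from linear to logarithmic in the cache size \cite{fiat,ms,young}. Aggarwal, Alpern, Chandra and Snir \cite{aacs} obtained a finite ratio for a class of costs that includes the powers. Chrobak and Noga \cite{cn} proved that in their model, called relaxed list update, move-to-front is an optimal deterministic rule for every $f$. The proof does not give the value of the optimal ratio.

To our knowledge this value has remained unknown even for the second moment, and so has the gain that randomization can bring for higher moments or general costs. Here we address both questions in the relaxed model, for lists of unbounded length. We determine the deterministic ratio for every convex and every concave cost. For the $q$-th moment it equals
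\[
q+1\quad\text{if }q\ge1,\qquad\qquad (1+1/q)^q\quad\text{if }0<q\le1 .
\]
We then construct a randomized rule with ratio $\ln q+\ln\ln q+O(1)$ as $q\to\infty$, and prove that no rule can improve on it by more than an additive constant. For an arbitrary nondecreasing cost, a single growth index $R$ gives the deterministic ratio within a factor $2$, and the randomized ratio is $\ln R+O(\ln\ln R)$ for large $R$. Along the way we find the worst stationary dependence for given popularities. In particular, the condition $\gamma<1/(k+1)$ of \cite{llp} keeps the $k$-th moment bounded under every stationary dependence.

Several ingredients come from the literature on paging. The description of the offline optimum in Section~2 is essentially classical \cite{belady,mattson,michaud}. Inequality \eqref{eq:general} rests on a one-cache estimate of the kind proved in \cite{ps} and refined in \cite{af}, whereas our exact constants come from a count that involves all cache sizes at once. The random bases of Section~5 adapt the work function approach to optimal randomized paging \cite{kp,acn,bmn}. We combine them with a small reserve of positions, in the spirit of a victim cache \cite{jouppi}.

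Section~2 sets up the model. Section~3 deals with stationary requests, Section~4 with deterministic rules and Section~5 with randomized rules.

\section{The model and the offline optimum}

Throughout, $f:\{1,2,\ldots\}\to[0,\infty)$ is nondecreasing and not identically zero. It is extended to $[1,\infty)$ by linear interpolation, and the words convex and concave refer to this extension. Set $f(0)=0$, $\Delta_k=f(k+1)-f(k)$ and
\[
F(y)=\sum_{k\ge0}\Delta_k(y-k)^+,\qquad
R_n=\max_{1\le m\le n}\frac{mf(m)}{F(m)},\qquad R=\sup_nR_n .
\]
Thus $F(m)=f(1)+\cdots+f(m)$ for integer $m$. We only consider $n$ with $f(n)>0$, and quotients $0/0$ are omitted from maxima and suprema. For a vector $a$ we write $\bar a_k=\sum_{i>k}a_i$.

The list starts in the order $1,\ldots,n$ and receives requests $x_1,\ldots,x_T$. A request for the item in position $i$ costs $f(i)$. After each request the list can be rearranged. Moving the requested item is free, and so is moving any item backward. Any other item that goes forward from position $i$ to position $j$ costs $f(i)-f(j)$. If $C_k^t$ is the set of the first $k$ items after step $t$, the total cost is therefore
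\begin{equation}\label{eq:levels}
\sum_{k=0}^{n-1}\Delta_k\,\kappa_k,\qquad
\kappa_k=\sum_{t=1}^T\Big(\ind\{x_t\notin C_k^{t-1}\}+\big|C_k^t\setminus(C_k^{t-1}\cup\{x_t\})\big|\Big).
\end{equation}
A strategy is \emph{free} if $C_k^t\subseteq C_k^{t-1}\cup\{x_t\}$ for all $k,t$. Equivalently, it only exchanges the requested item, possibly several times, with items ahead of it. These are the strategies of \cite{aacs,cn}. Our online rules are free, and by Proposition~\ref{prop:opt} the offline optimum is attained by a free strategy up to an additive constant. Hence all our results hold whether or not paid moves are allowed.

Let $\OPT$ be the least cost of any strategy on the given sequence. We write $O_n(1)$ for terms that are bounded independently of the sequence and of $T$. An online rule is $c$-competitive if its expected cost is at most $c\,\OPT+O_n(1)$ on every sequence fixed in advance. The infimum of such $c$ is denoted by $\Det_n(f)$ for deterministic rules and by $\Rand_n(f)$ for randomized rules. The suprema over $n$ are $\Det(f)$ and $\Rand(f)$.

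Strategies will be built with the following device, which is the priority construction of \cite{mattson}.

\begin{lem}\label{lem:lazy}
For $t\ge 0$ let $D_1^t\subseteq\cdots\subseteq D_{n-1}^t$ be sets of items such that $|D_k^t|\le k$, $D_k^0\subseteq\{1,\ldots,k\}$ and $D_k^t\subseteq D_k^{t-1}\cup\{x_t\}$. There is a free strategy with $C_k^t\supseteq D_k^t$ for all $k,t$. It is online if the sets $D_k^t$ are.
\end{lem}

\begin{proof}
At step $t$ choose a total order of $I$ in which every $D_k^t$ is an initial segment. Let $C_k^t$ consist of the first $k$ elements of $C_k^{t-1}\cup\{x_t\}$ in this order. By induction it contains $D_k^t$. If an item is dropped at level $k+1$, then $x_t\notin C_{k+1}^{t-1}$ and that item is the last of $C_{k+1}^{t-1}\cup\{x_t\}$. If it belongs to $C_k^{t-1}\cup\{x_t\}$, it is then dropped at level $k$ too. So the sets remain nested.
\end{proof}

Let $\T$ be the set of times at which the requested item has been requested before. At most $n$ times lie outside $\T$. The \emph{window} of $t\in\T$ is $W_t=\{t^-+1,\ldots,t\}$, where $t^-$ is the time of the previous request for $x_t$. Windows with a common point belong to different items, so at most $n$ windows contain any given time.

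A family of windows is a \emph{$k$-packing} if no time belongs to more than $k$ of them. Let $\phi(k)$ be the least number of windows that must be deleted to leave a $k$-packing. A \emph{labeling} is a map $\rho:\T\to\{1,\ldots,n\}$ such that $\{W_t:\rho_t\le k\}$ is a $k$-packing for every $k$. Its histogram is $a_i=\#\{t:\rho_t=i\}$.

\begin{prop}\label{prop:opt}
For every $k\ge 0$,
\begin{equation}\label{eq:dual}
\phi(k)=\max_{Y\subseteq\{1,\ldots,T\}}\Big(\#\{t\in\T:W_t\cap Y\ne\emptyset\}-k|Y|\Big).
\end{equation}
There is a labeling with $\bar a_k=\phi(k)$ for all $k$, and its histogram is nonincreasing. Every sequence of $k$-sets $(C_k^t)_t$ has $\kappa_k\ge\phi(k)$, and one free strategy has $\kappa_k\le\phi(k)+n$ for all $k$. Consequently
\begin{equation}\label{eq:opt}
\OPT=\sum_{k=0}^{n-1}\Delta_k\phi(k)+O_n(1)=\sum_{i=1}^na_if(i)+O_n(1).
\end{equation}
\end{prop}

\begin{proof}
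The incidence matrix of a family of intervals is totally unimodular. By linear programming duality, the largest size of a $k$-packing is thus the minimum over $Y$ of $k|Y|+\#\{t:W_t\cap Y=\emptyset\}$. This gives \eqref{eq:dual}, which shows that $\phi$ is convex.

Fix $k$ and scan the times $s=1,2,\ldots$, noting that at most one window starts at each of them. Whenever $k+1$ undeleted windows contain $s$, delete the one that ends last. The survivors form a largest $k$-packing. Indeed, let $X$ be a largest $k$-packing that avoids the windows deleted before step $s$, and suppose that it contains the window $W$ deleted at step $s$. One of the other $k$ undeleted windows through $s$, say $W'$, is not in $X$. Replacing $W$ by $W'$ gives another $k$-packing, because $W'$ ends before $W$ and at most $k$ undeleted windows contain any time earlier than $s$. Induction proves the claim.

Let $G_k$ be the family of undeleted windows through the current time in scan $k$. We check inductively that $G_k\subseteq G_{k+1}$ and $|G_{k+1}\setminus G_k|\le1$. If scan $k+1$ deletes a window $W$, then scan $k$ also has to delete a window, and it deletes $W$ if it still holds it. After any deletion by scan $k$ we have $|G_k|=k$ and $|G_{k+1}|\le k+1$. So both properties persist, and the survivors of scan $k$ survive scan $k+1$. Let $\rho_t$ be the least $k$ for which $W_t$ survives. This is a labeling with $\bar a_k=\phi(k)$, and $a_i=\phi(i-1)-\phi(i)$ is nonincreasing by convexity.

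Given $k$-sets $C_k^s$, the windows $W_t$ such that $x_t\in C_k^{s-1}$ for all $s\in W_t$ form a $k$-packing. In each remaining window, the item $x_t$ either enters the set by a paid move or is missing when requested. Hence $\kappa_k\ge\phi(k)$. Finally, apply Lemma~\ref{lem:lazy} to $D_k^s=\{x_t:s+1\in W_t,\ \rho_t\le k\}$. Each request $t\in\T$ then finds its item in a position at most $\rho_t$, so $\kappa_k\le\phi(k)+n$.
\end{proof}

\section{Moments of the stationary search cost}

Let $S_t$ be the position of the $t$-th request under move-to-front. For $t\in\T$ it is the number of distinct items requested in $W_t$. To discard boundary effects, define
\[
\tilde S_t=\#\{u\in\T\cap W_t:\ \min W_t\in W_u\},\qquad t\in\T .
\]
This counts the first request in $W_t$ of each item, provided that this request is in $\T$. Hence $1\le\tilde S_t\le n$, and $\tilde S_t=S_t$ unless $W_t$ contains a time outside $\T$. There are at most $n^2$ such windows, so
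\begin{equation}\label{eq:tilde}
\sum_{t=1}^Tf(S_t)=\sum_{t\in\T}f(\tilde S_t)+O_n(1).
\end{equation}

\begin{prop}\label{prop:count}
Let $a$ be the histogram of any labeling. If $f$ is convex, then
\begin{equation}\label{eq:convex}
\sum_{t\in\T}f(\tilde S_t)\le\sum_{i=1}^na_i\big[if(i)-(i-1)f(i-1)\big].
\end{equation}
If $f$ is concave, $1\le s_1\le\cdots\le s_n$ are real numbers and $w_i$ is the right derivative of $f$ at $s_i$, then
\begin{equation}\label{eq:concave}
\sum_{t\in\T}f(\tilde S_t)\le\sum_{i=1}^na_if(s_i)+\sum_{i=1}^nw_i\big[\bar a_i-(s_i-i)a_i\big].
\end{equation}
For every $f$,
\begin{equation}\label{eq:general}
\sum_{t\in\T}f(\tilde S_t)\le2R_n\sum_{i=1}^na_if(i).
\end{equation}
\end{prop}

\begin{proof}
Put $N_t(h)=\#\{u\in\T\cap W_t:\rho_u>h\}$. The windows $W_u$ counted by $\tilde S_t$ have a common point, so at most $h$ of them have label at most $h$. Therefore
\begin{equation}\label{eq:basic}
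\tilde S_t\le h+N_t(h)\qquad\text{for every integer }h\ge0 .
\end{equation}

A nondecreasing convex $f$ is, on $\{1,\ldots,n\}$, a constant plus a nonnegative combination of the functions $(s-h)^+$ with integer $h\ge1$. Constants give equality in \eqref{eq:convex}, so we may take $f(s)=(s-h)^+$. Using \eqref{eq:basic} at level $\max(h,\rho_t)$,
\[
(\tilde S_t-h)^+\le(\rho_t-h)^++N_t(\max(h,\rho_t)).
\]
A time $u$ with label $i$ contributes to the last term only if $i>h$, $u\in W_t$ and $\rho_t\le i-1$. This happens for at most $i-1$ values of $t$. Summing over $t$ gives the bound $\sum_{i>h}a_i(2i-h-1)$, which is the right-hand side of \eqref{eq:convex}.

If $f$ is concave, then $w_1\ge\cdots\ge w_n\ge0$. For $\rho_t=i$, the tangent at $s_i$ and \eqref{eq:basic} give
\[
f(\tilde S_t)\le f(s_i)-w_i(s_i-i)+w_iN_t(i).
\]
A time $u$ lies in at most $\rho_u-1$ windows with label below $\rho_u$, and the $j$-th smallest of their labels is at least $j$. Hence
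\[
\sum_tw_{\rho_t}N_t(\rho_t)\le\sum_u\sum_{j<\rho_u}w_j=\sum_jw_j\bar a_j,
\]
and \eqref{eq:concave} follows.

For general $f$ and integer $s\le n$ we have $f(s)\le R_nF(s)/s=R_n\sum_h\Delta_h(1-h/s)^+$. Since $\sum_h\Delta_h\bar a_h=\sum_ia_if(i)$, it suffices to prove that $\sum_t(1-h/\tilde S_t)^+\le2\bar a_h$. The terms with $\rho_t>h$ contribute at most $\bar a_h$. Each term with $\rho_t\le h$ is at most $N_t(h)/h$. These terms also add up to at most $\bar a_h$, because their windows form an $h$-packing.
\end{proof}

The next construction supplies the cases of equality.

\begin{prop}\label{prop:words}
Let $s_1\le\cdots\le s_m=m$ be integers with $s_i>i$ for $i<m$. There is a two-sided periodic sequence on $\{1,\ldots,m\}$ in which every request for $i$ has move-to-front search cost $s_i$, and whose frequencies satisfy $\bar p_i=(s_i-i)p_i$.
\end{prop}

\begin{proof}
Put $d_i=s_i-i$, so that $d_m=0$ and $d_i\le d_{i+1}+1$. Let $X^{(m)}$ be the constant sequence $\ldots mmm\ldots$. Obtain $X^{(i)}$ from $X^{(i+1)}$ by inserting the letter $i$ after every $d_i$-th letter. The sequence $X^{(1)}$ is periodic and has the stated frequencies.

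Any $d_i+1$ consecutive letters of $X^{(i)}$ consist of one letter $i$ and $d_i\le d_{i+1}+1$ consecutive letters of $X^{(i+1)}$. By downward induction they are distinct. It follows that between two successive occurrences of $i$ there are exactly $d_i$ larger letters, all distinct. Now let $j<i$. In $X^{(j)}$ the two occurrences are at distance at least $d_j+1$, so a letter $j$ lies between them. The search cost is thus $1+(i-1)+d_i=s_i$.
\end{proof}

Consider now a stationary sequence $(x_t)_{t\in\mathbb Z}$ with $\Pp(x_0=i)=p_i$, where $p_1\ge\cdots\ge p_n$. By recurrence, $x_0$ has almost surely been requested before. The stationary search cost $S$ is the number of distinct items requested after that time, up to and including time $0$. Define
\[
s_i(p)=i+\frac{\bar p_i}{p_i}=\sum_{j=1}^n\min\Big\{1,\frac{p_j}{p_i}\Big\}\qquad\text{if }p_i>0,
\]
and $s_i(p)=n$ otherwise. These numbers are nondecreasing in $i$. Set
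\[
K_f(p)=\sum_{i=1}^np_i\big[if(i)-(i-1)f(i-1)\big],\qquad H_f(p)=\sum_{i=1}^np_if(s_i(p)).
\]

\begin{thm}\label{thm:stationary}
Among all stationary request sequences, not necessarily ergodic, with popularities $p_1\ge\cdots\ge p_n$, the maximum of $\E f(S)$ is $K_f(p)$ if $f$ is convex and $H_f(p)$ if $f$ is concave.
\end{thm}

\begin{proof}
On $x_1,\ldots,x_T$ use the labeling $\rho_t=x_t$, for which $\E a_i=Tp_i+O_n(1)$. Take expectations in \eqref{eq:tilde} and \eqref{eq:convex}, divide by $T$ and let $T\to\infty$. This gives $\E f(S)\le K_f(p)$ for convex $f$. In the same way \eqref{eq:concave} with $s_i=s_i(p)$ gives $\E f(S)\le H_f(p)$ for concave $f$.

To attain the first bound, put $p_{n+1}=0$ and choose $M$ with $\Pp(M=m)=m(p_m-p_{m+1})$. Request $1,\ldots,M$ cyclically, with a uniform random shift. The popularities are $p$ and $S=M$. Summation by parts gives $\E f(M)=K_f(p)$.

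For the second bound we may assume that all $p_i$ are positive. Let $\Pi$ be the polytope of nonincreasing probability vectors $v$ such that
\[
(\lfloor s_i(p)\rfloor-i)\,v_i\le\bar v_i\le(\lceil s_i(p)\rceil-i)\,v_i,\qquad i=1,\ldots,n .
\]
It contains $p$, and $H_f$ is linear on it because $f$ is affine between consecutive integers. Since stationary laws can be mixed, it suffices to attain $H_f(v)$ at each vertex $v$ of $\Pi$.

Let $\{1,\ldots,m\}$ be the support of $v$. Probability vectors with this support are parametrized bijectively by the numbers $s_i=i+\bar v_i/v_i>i$, $i<m$. Moreover $s_m=m$ and
\[
s_{i+1}-s_i=\bar v_i\,(1/v_{i+1}-1/v_i).
\]
Suppose that some $s_i$ is not an integer, and shift all the $s_j$ equal to it by the same small amount. We obtain a different point of $\Pi$ at which every constraint that is tight at $v$ remains tight. This is impossible at a vertex. Hence all the $s_i$ are integers, and the sequence of Proposition~\ref{prop:words}, with a uniform random shift, attains $H_f(v)$.
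\end{proof}

For example, the largest possible second moment is $\sum_ip_i(3i^2-3i+1)$. More generally, let $\hat S$ be the stationary search cost for independent requests with the same popularities. For $q\ge1$ and any stationary dependence,
\begin{equation}\label{eq:iid}
\E S^q\le\sum_ip_i\big(i^{q+1}-(i-1)^{q+1}\big)\le(q+1)\sum_ip_i\,i^q\le(q+1)\,\E\hat S^q .
\end{equation}
The last step holds because an independent request is served best by the decreasing order. Suppose now that the popularities are the normalized increments of a $\gamma$-stable subordinator over $n$ equal subintervals of $[0,1]$. Theorem~2 of \cite{llp} states that, for an integer $k\ge1$, the $k$-th moment under conditionally independent requests has a finite limit if $\gamma<1/(k+1)$ and tends to infinity otherwise. Applying \eqref{eq:iid} conditionally on the popularities, we see that the $k$-th moment under the worst stationary dependence is bounded in $n$ if and only if $\gamma<1/(k+1)$.

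\section{Deterministic rules}

We first recall the theorem of Chrobak and Noga \cite{cn}. Formula \eqref{eq:dual} gives a short proof, which we include.

\begin{prop}\label{prop:cn}
If some deterministic online rule is $c$-competitive, so is move-to-front.
\end{prop}

\begin{proof}
Let $x$ be a sequence with move-to-front search costs $S_t$. We build a sequence $x'$, running both move-to-front and the given rule on it. Among the first $S_t$ items of the move-to-front list, at least one is in position $S_t$ or beyond in the list of the rule. Let $x'_t$ be such an item. Then the rule pays at least $\sum_tf(S_t)$ on $x'$, and the move-to-front search costs on $x'$ satisfy $S'_t\le S_t$.

Within an interval of time, the number $w$ of distinct items seen so far in $x$ evolves by $w\mapsto w+\ind\{S_t>w\}$. This map is nondecreasing in both $w$ and $S_t$. So no interval contains more distinct items for $x'$ than for $x$.

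A nonempty set $Y$ cuts $\{\min Y,\ldots,T\}$ into intervals starting at the points of $Y$. A window $W_t$ meets $Y$ exactly when $t$ is the first request for $x_t$ in one of these intervals. Hence the number of windows meeting $Y$ is the sum of the numbers of distinct items in the intervals, less at most $n$. By \eqref{eq:dual}, $\phi_{x'}(k)\le\phi_x(k)+n$. By \eqref{eq:opt},
\[
\sum_tf(S_t)\le c\,\OPT(x')+O_n(1)\le c\,\OPT(x)+O_n(1).\qedhere
\]
\end{proof}

Together with the results of Section~3, this yields the value of the ratio.

\begin{thm}\label{thm:det}
For every nondecreasing cost, $R_n\le\Det_n(f)\le2R_n$. Moreover,
\[
\Det_n(f)=\begin{cases}R_n&\text{if $f$ is convex},\\[3pt]
\sup_p H_f(p)\big/\sum_ip_if(i)&\text{if $f$ is concave},\end{cases}
\]
where $p$ runs over the nonincreasing probability vectors on $I$. In particular, for $f(i)=i^q$,
\[
\Det(f)=\begin{cases}q+1&\text{if }q\ge1,\\[3pt](1+1/q)^q&\text{if }0<q\le1.\end{cases}
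\]
\end{thm}

\begin{proof}
By Proposition~\ref{prop:cn} it suffices to consider move-to-front. For the upper bounds, use \eqref{eq:opt} and \eqref{eq:tilde} with the labeling of Proposition~\ref{prop:opt}, whose histogram $a$ is nonincreasing. Inequality \eqref{eq:general} gives the bound $2R_n$. With $a_{n+1}=0$, the right-hand side of \eqref{eq:convex} is
\[
\sum_m(a_m-a_{m+1})\,mf(m)\le R_n\sum_m(a_m-a_{m+1})F(m)=R_n\sum_ia_if(i).
\]
For concave $f$, apply \eqref{eq:concave} with $s_i=s_i(p)$ and $p=a/|\T|$. Its right-hand side is then $|\T|H_f(p)$.

For the lower bounds, compare move-to-front with the strategy that never rearranges the list. On the cyclic sequence over $1,\ldots,m$, their long-run costs per request are $f(m)$ and $F(m)/m$. On the stationary sequence attaining $H_f(p)$ in Theorem~\ref{thm:stationary}, their long-run expected costs per request are $H_f(p)$ and $\sum_ip_if(i)$.

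Let $f(i)=i^q$. Then $F(m)\ge m^{q+1}/(q+1)$, with asymptotic equality, so $R=q+1$. This settles the case $q\ge1$. Let $q<1$ and $c=1+1/q$. We have
\[
\sum_ii^{q-1}\bar p_i=\sum_jp_j\sum_{i<j}i^{q-1}\le\frac1q\sum_jp_j\,j^q .
\]
Jensen's inequality with weights $p_ii^q$ then gives
\[
H_f(p)=\sum_{i:\,p_i>0}p_i\,i^q\Big(1+\frac{\bar p_i}{ip_i}\Big)^q\le c^q\sum_ip_i\,i^q .
\]
Conversely, take $m=n$ and $s_i=\min\{n,\lceil ci\rceil\}$ in Proposition~\ref{prop:words}. For $i\le n/c$,
\[
\bar p_i=\prod_{j\le i}\Big(1+\frac1{\lceil j/q\rceil}\Big)^{-1}\asymp i^{-q},\qquad p_i\asymp i^{-q-1},
\]
with constants depending only on $q$. These indices contribute an amount of order $\ln n$ to $\sum_ip_ii^q$, and they satisfy $s_i\ge ci$. The other indices contribute at most $n^q\bar p_{\lfloor n/c\rfloor}$, which is bounded. So the ratio tends to $c^q$.
\end{proof}

Since the lower bounds use a fixed list, for convex or concave $f$ move-to-front has the same ratio against the best fixed list, and against the offline strategies of \cite{st}. For the second and third moments the ratios are $3$ and $4$, and for $q=1/2$ the ratio is $\sqrt3$. When $q<1$, the extremal popularities decay like $i^{-(q+1)}$. This is the decay of the ranked jumps of the stable subordinator with the critical index $\gamma=1/(q+1)$.

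\section{Randomized rules}

We attach to the request sequence a matroid on $I$ of each rank $k=1,\ldots,n$, and we refer to \cite{oxley} for the standard operations on matroids. The rank functions start from $r_k^0(A)=|A\cap\{1,\ldots,k\}|$. With $x=x_t$ and $r=r_k^{t-1}$, they evolve by
\begin{equation}\label{eq:rank}
r_k^t(A)=\min\{k,\tilde r(A)\},\qquad \tilde r(A)=r(A\cup\{x\})-r(\{x\})+\ind\{x\in A\}.
\end{equation}
In words, we contract $x$, put it back as a coloop, and truncate to rank $k$. So $r_k^t$ is the rank function of a matroid of rank $k$. The truncation has an effect only when $x$ is a loop, that is, when $r(\{x\})=0$.

Give the items independent uniform marks $U_y\in(0,1)$, drawn once and for all. With $A_y=\{z:U_z<U_y\}$, the greedy basis is
\[
B_k^t=\{y\in I:\ r_k^t(A_y\cup\{y\})>r_k^t(A_y)\}.
\]
It has $k$ elements, and $B_k^0=\{1,\ldots,k\}$. Note that the matroids themselves do not depend on the marks.

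\begin{prop}\label{prop:bases}
One has $B_k^t\subseteq B_{k+1}^t$ and $B_k^t\subseteq B_k^{t-1}\cup\{x_t\}$. For $0<u<1$,
\begin{equation}\label{eq:miss}
\sum_{t=1}^T\Pp\big(x_t\notin B_k^{t-1}\,\big|\,U_{x_t}=u\big)\le(\phi(k)+n)\,\frac{1-u^{k+1}}{1-u}.
\end{equation}
\end{prop}

\begin{proof}
The first inclusion holds if $\delta^t=r_{k+1}^t-r_k^t$ is a nondecreasing set function. This is true for $t=0$. Suppose it is true for $t-1$. Then $\delta^{t-1}$ takes values in $\{0,1\}$, and a loop in rank $k+1$ is also a loop in rank $k$. Write $x=x_t$ and $\chi(A)=\ind\{x\in A,\ r_k^{t-1}(A)=k\}$. Formula \eqref{eq:rank} gives
\[
\delta^t(A)=\begin{cases}
\delta^{t-1}(A\cup\{x\})&\text{if $x$ is a loop in neither rank},\\
\chi(A)&\text{if $x$ is a loop in rank $k$ only},\\
\max\{\delta^{t-1}(A),\chi(A)\}&\text{if $x$ is a loop in both ranks}.
\end{cases}
\]
In the middle case we used $\delta^{t-1}(A\cup\{x\})\ge\delta^{t-1}(\{x\})=1$. All three functions are nondecreasing.

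From now on write $r=r_k^{t-1}$. If $y\in B_k^t$ and $y\ne x$, then \eqref{eq:rank} implies $r(A_y\cup\{x,y\})>r(A_y\cup\{x\})$. By submodularity $y\in B_k^{t-1}$, which proves the second inclusion.

Let $\ell_t=1-r(\{x\})$ indicate a request for a loop. Take the free strategy of Proposition~\ref{prop:opt}, and put $e_t=\ind\{x\notin C_k^{t-1}\}$. The set $C_k^t$ is obtained by removing $e_t$ items from $C_k^{t-1}\cup\{x\}$, so
\[
\tilde r(C_k^t)\ge\tilde r(C_k^{t-1}\cup\{x\})-e_t\ge r(C_k^{t-1})+\ell_t-e_t .
\]
The right-hand side is at most $k$, since $\ell_t=1$ and $e_t=0$ imply that $C_k^{t-1}$ contains a loop. Thus the same lower bound holds for $r_k^t(C_k^t)$. As $r_k^0(C_k^0)=k\ge r_k^T(C_k^T)$, summation gives
\begin{equation}\label{eq:loops}
\sum_t\ell_t\le\sum_te_t\le\phi(k)+n .
\end{equation}

Finally let $A=\{z:U_z<u\}$ and $g_t=\E\,r_k^t(A)$. The $t$-th term of the sum in \eqref{eq:miss} is
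\[
\mu_t=\Pp\big(r(A\cup\{x\})=r(A\setminus\{x\})\big).
\]
If $x$ is not a loop, the rank of $A$ drops by one when $x\notin A$ and $r(A\cup\{x\})=r(A)$, and is otherwise unchanged. Hence $g_t-g_{t-1}=-(1-u)\mu_t$. If $x$ is a loop, then $\mu_t=1$ and
\[
g_t-g_{t-1}=u\,\Pp(r(A)<k)\le u(1-u^k),
\]
because $A$ contains any given basis with probability $u^k$. In both cases
\[
(1-u)\mu_t+g_t-g_{t-1}\le\ell_t(1-u^{k+1}).
\]
Intersecting $A$ with a basis shows that $g_T\ge ku=g_0$. Summing over $t$ and using \eqref{eq:loops} proves \eqref{eq:miss}.
\end{proof}

Integrating \eqref{eq:miss} gives the ratio $1+\frac12+\cdots+\frac1{k+1}$ at level $k$, which is unbounded in $k$. The growth comes only from items whose marks are close to $1$. We therefore reserve one position in $L$ for these items and manage them by move-to-front. Assume that $R<\infty$ and set
\[
\Lambda=1+\ln R,\qquad L=\lceil4R\Lambda\rceil,\qquad\varepsilon=\frac1{4L}.
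\]
Call $y$ \emph{special} if $U_y>1-\varepsilon$. Let $Q_j^t$ consist of the $j$ most recently requested special items at time $t$, or of all the special items requested so far if there are fewer than $j$. Our rule is the free online strategy that Lemma~\ref{lem:lazy} produces from
\[
D_m^t=B^t_{m-\lfloor m/L\rfloor}\cup Q^t_{\lfloor m/L\rfloor},\qquad m=1,\ldots,n-1 .
\]
The assumptions of the lemma hold by Proposition~\ref{prop:bases}.

\begin{prop}\label{prop:upper}
For every $n$, this rule is $(\Lambda+\ln\Lambda+12)$-competitive.
\end{prop}

\begin{proof}
Fix $m\ge1$ and write $j=\lfloor m/L\rfloor$, $k=m-j$. A request $t\in\T$ contributes to $\kappa_m$ only if $x_t\notin B_k^{t-1}\cup Q_j^{t-1}$. We split such requests into three kinds.

For items that are not special, integrate \eqref{eq:miss} over $u<1-\varepsilon$. Their expected contribution is at most $(\phi(k)+n)\ln(1/\varepsilon)$.

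Special items with $S_t>m$ contribute at most $\varepsilon\,\#\{t:S_t>m\}$ in expectation.

A special item with $S_t\le m$ is outside $Q_j^{t-1}$ only if at least $j$ of the other $S_t-1$ items requested in $W_t$ are special. Given $U_{x_t}$, this event is increasing in the other marks, while $\{x_t\notin B_k^{t-1}\}$ is decreasing in them. By Harris' inequality \cite{harris} the two events are negatively correlated. So \eqref{eq:miss} bounds the expected contribution of the third kind by
\[
(\phi(k)+n)\,(k+1)\varepsilon\;\Pp\big(\mathrm{Bin}(m,\varepsilon)\ge j\big).
\]
This is at most $\phi(k)+n$. Indeed $(m+1)\varepsilon\le(j+1)/4$, which is enough if $j=0$. If $j\ge1$, then $(m+1)\varepsilon\le j/2$, and Chebyshev's inequality bounds the probability by $2/j$.

We have shown that
\begin{equation}\label{eq:level}
\E\kappa_m\le(1+\ln4L)\,\phi(m-\lfloor m/L\rfloor)+\varepsilon\,\#\{t:S_t>m\}+O_n(1),
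\end{equation}
and this is also true for $m=0$.

It remains to control the shift in the argument of $\phi$. By Proposition~\ref{prop:opt}, $\phi(k)=\sum_{M=1}^nc_M(M-k)^+$ with $c_M=a_M-a_{M+1}\ge0$, and $\OPT=\sum_Mc_MF(M)+O_n(1)$. We claim that
\begin{equation}\label{eq:shift}
\sum_{m\ge0}\Delta_m\big(M-m+\lfloor m/L\rfloor\big)^+\le(1+2/\Lambda)F(M).
\end{equation}
If $M<L$, the terms with $m\ge L$ vanish and the sum equals $F(M)$. If $M\ge L$, the sum is at most $F(M/\theta)$, where $\theta=1-1/L$. For integers $i>L\ge2R$ we have $F(i-1)\ge(1-R/i)F(i)\ge F(i)/2$. Hence, for $i-1<y<i$,
\[
F'(y)=f(i)\le RF(i)/i\le2RF(y)/y .
\]
Integrating, $F(M/\theta)\le\theta^{-2R}F(M)$. Since $\theta^{-2R}\le\edr^{4R/L}\le\edr^{1/\Lambda}\le1+2/\Lambda$, the claim follows.

Multiply \eqref{eq:level} by $\Delta_m$ and sum over $m$. The terms $\Delta_m\#\{t:S_t>m\}$ add up to the cost of move-to-front, which is at most $2R\,\OPT+O_n(1)$ by \eqref{eq:general}. As $L\le5R\Lambda$ and $\ln20<3$, the competitive ratio is at most
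\[
(\Lambda+\ln\Lambda+3)(1+2/\Lambda)+2R\varepsilon\le\Lambda+\ln\Lambda+12.\qedhere
\]
\end{proof}

The lower bounds come from independent uniform requests.

\begin{prop}\label{prop:lower}
If $R<\infty$ then $\Rand(f)\ge\Lambda-2\ln\Lambda-4$, and if $R=\infty$ then $\Rand(f)=\infty$. For $f(i)=i^q$, $\Rand(f)\ge\ln q+\ln\ln q-O(1)$ as $q\to\infty$.
\end{prop}

\begin{proof}
Let the requests be independent and uniform on $I$, and put $\varphi_n(k)=\limsup_T\E\phi(k)/T$. Every online rule pays at least $F(n)/n$ per request in expectation. If $c>\Rand(f)$, then \eqref{eq:opt} gives, for every $n$,
\begin{equation}\label{eq:yao}
\frac{F(n)}n\le c\sum_{k=0}^{n-1}\Delta_k\,\varphi_n(k).
\end{equation}

Keeping a fixed set of $k$ items shows that $\varphi_n(k)\le(n-k)/n$. For $1\le k<n$ we can also cut the sequence greedily into maximal blocks with $k$ distinct items, and hold these items during the block. This costs at most $n-k$ per block. The block lengths are i.i.d., with mean $\sum_{i=1}^kn/(n-i)\ge n\ln(n/(n-k))$. By the renewal theorem,
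\[
\varphi_n(k)\le\frac{n-k}{n\ln(n/(n-k))}.
\]

Let $\edr\le r<R$ and $\eta=(\ln r)^2/r$, and suppose that $\alpha=\ln(1/(2\eta))$ is positive. Note that $\alpha\le\ln r$. Choose $m$ with $mf(m)\ge rF(m)>0$, and take $n=m+\lfloor\eta m\rfloor$. Then
\[
F(n)\ge(\lfloor\eta m\rfloor+1)f(m)\ge\eta mf(m)\ge\alpha^2F(m).
\]
If $k\le(1-\eta)m$, then $n-k\le2(m-k)$. For larger $k<n$, $\ln(n/(n-k))\ge\alpha$. Using the two bounds on $\varphi_n$ in these two ranges, \eqref{eq:yao} yields
\[
F(n)\le c\,\big(2F(m)+F(n)/\alpha\big)\le c\,F(n)\,(\alpha+2)/\alpha^2 .
\]
Hence $c\ge\alpha-2\ge\ln r-2\ln\ln r-3$, a bound that is trivial when $\alpha\le0$. Letting $r\uparrow R$ proves the first two assertions if $R>\edr$. If $R\le\edr$, the first one is trivial.

Now let $f(i)=i^q$. Fix $z>0$ and call a window short if its length is at most $zn$. The probability that a given request has a window that is not short is at most $(1-1/n)^{\lfloor zn\rfloor}$, which tends to $\edr^{-z}$. Extend the requests to a two-sided i.i.d.\ sequence, and let $Z_s$ be the number of short windows containing $s$. For each item, the window containing $s$ has length $G+G'-1$, where $G,G'$ are independent geometric variables with mean $n$. Hence
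\[
\E Z_s/n\longrightarrow y(z):=1-(1+z)\edr^{-z}.
\]
The variable $Z_s$ depends on at most $2zn$ requests, and changing one of them changes it by at most $2$. By the Efron--Stein inequality its variance is $O(n)$. So for $y(z)<y<1$ and $k=\lfloor yn\rfloor$ we have $\Pp(Z_s>k)\to0$.

Keep only the short windows that start at a time $s$ with $Z_s\le k$. They form a $k$-packing, since the overlap of a family of intervals is largest at the starting point of one of them. Therefore $\limsup_n\varphi_n(\lfloor yn\rfloor)\le\edr^{-z}$ whenever $y>y(z)$, and by continuity also when $y=y(z)$. We have $F(n)/n\ge n^q/(q+1)$ and
\[
n^{-q}\sum_{k<n}\Delta_k\varphi_n(k)=\int_0^1qy^{q-1}\varphi_n(\lfloor yn\rfloor)\,\ddr y .
\]
Since $\varphi_n\le1$, the reverse Fatou lemma and an integration by parts turn \eqref{eq:yao} into
\[
\frac1{q+1}\le c\int_0^\infty y(z)^q\,\edr^{-z}\,\ddr z\le cJ,\qquad
J=\int_0^1\edr^{-qv\ln(\edr/v)}\,\ddr v .
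\]
For large $q$ put $b=\ln q+\ln\ln q$ and substitute $v=\xi/(qb)$. The exponent $qv\ln(\edr/v)$ is at least $\xi(1-b^{-1}\ln^+\xi)$, and also at least $\xi/b$. For $\xi\le\edr^{b/2}$ the first bound shows that the integrand is at most $\edr^{-\xi}+b^{-1}\xi(\ln^+\xi)\,\edr^{-\xi/2}$. For larger $\xi$ we use the second bound. Thus
\[
qbJ\le1+O(1/b)+b\exp(-\edr^{b/2}/b)=1+O(1/b),
\]
and $c\ge1/((q+1)J)\ge b-O(1)$.
\end{proof}

Recalling that $R=q+1$ for the $q$-th moment, Propositions~\ref{prop:upper} and~\ref{prop:lower} give our last result.

\begin{thm}\label{thm:rand}
Let $f$ be any nondecreasing cost. Then $\Rand(f)$ is finite if and only if $R$ is finite. In that case, with $\Lambda=1+\ln R$,
\[
\Lambda-2\ln\Lambda-4\ \le\ \Rand(f)\ \le\ \Lambda+\ln\Lambda+12 .
\]
For $f(i)=i^q$,
\[
\Rand(f)=\ln q+\ln\ln q+O(1)\qquad\text{as }q\to\infty .
\]
\end{thm}

For example, a single cache of size $k$ has $f(i)=\ind\{i>k\}$ and $R=k+1$. For this cost, Lemma~\ref{lem:lazy} and \eqref{eq:miss} give the ratio $1+\frac12+\cdots+\frac1{k+1}\le\Lambda$. The $k$-th moment has the same index $R$, but its ratio is $\Lambda+\ln\Lambda+O(1)$. So an error of order $\ln\Lambda$ is unavoidable in any estimate of $\Rand(f)$ in terms of $R$ alone.

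Two questions are left open. For costs that are neither convex nor concave, we have determined $\Det(f)$ only within a factor $2$. Also, our randomized rule depends on $f$ through $L$, and we do not know whether a single rule has ratio $O(\Lambda)$ for all costs at once.

\end{document}
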